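# On the Exact Range of Alternated Inertia for the Proximal Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iutzeler and Malick proved that the proximal gradient algorithm with alternated inertia decreases a convex objective when its step-size $\gamma$ and its inertia $\alpha$ satisfy $\gamma L+\alpha\le 2$. We show that the necessary and sufficient condition is $\gamma L+\max\{\alpha/(1+\alpha),\alpha^2/2\}\le 2$, and we also find the exact condition when the smooth term is non-convex. For convex problems, we deduce convergence of the iterates and improved rates. We then determine when the extrapolated points are Fejér monotone, and we compute the exact worst-case error for a family of inertial sequences containing Nesterov's.

## 1 Introduction

We are interested in the problem
$$\min_{x\in\mathbb R^n}F(x):=f(x)+g(x),$$
with $f$ an $L$-smooth function and $g$ a convex one. For $\gamma>0$, let $\mathsf T(x):=\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x))$. Given $y_0$ and coefficients $\alpha_k\ge0$, the proximal gradient algorithm with *alternated inertia* computes, for $k=0,2,4,\dots$,
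$$y_{k+1}=\mathsf T(y_k),\qquad x_{k+1}=y_{k+1}+\alpha_k(y_{k+1}-y_k),\qquad y_{k+2}=\mathsf T(x_{k+1}).\tag{1}$$
The usual coefficients come from Nesterov's method and FISTA [2]. We take $\alpha_0=0$ and, for $k\ge2$,
$$\alpha_k=\frac{t_{k-1}-1}{t_k},\quad\text{where } t_1=1\ \text{ and }\ t_k=\frac{1+\sqrt{1+4t_{k-1}^2}}2\ \text{ or }\ t_k=\frac{k-1+a}{a},\ a>2.\tag{2}$$

**How Much Inertia?** Alternated inertia goes back to Mu and Peng [3] and to Iutzeler and Hendrickx [4]. For convex $f$, Lemma 6 of [4] and the averaging constant of [5] make $(y_{2j})$ Fejér monotone when $\alpha_k\le1-\gamma L/2$. This excludes (2). The operator approach has since been carried to other algorithms; see e.g. [6, 7].

Our starting point is the descent theorem of Iutzeler and Malick [1, Th. 3.2]: for convex $f$, one has $F(y_{k+2})\le F(y_k)$ if $\gamma L+\alpha_k\le2$. With $\gamma=1/L$ and the coefficients (2), their guaranteed decrease vanishes as $k\to\infty$. The resulting rates under the Kurdyka–Łojasiewicz (KL) inequality are then only logarithmic or polynomial. They also point out that their argument needs $f$ to be convex.

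Finer results are known when one ingredient of (1) is absent. For $g=0$, the algorithm is gradient descent with two alternating step-sizes, studied in [8, 9]. In particular, Grimmer's pattern $(3-\eta,1.5)$ in [8] covers $\gamma L=3/2$ and $\alpha<1$. For $f=0$, it is a relaxed proximal point method, for which [10] gives tight bounds under other schedules. Without inertia, tight bounds are proved in [11]. We know of no exact descent condition or exact rate for (1) on composite problems.

**Contributions and Outline.** Our main result, Theorem 3.3, is a necessary and sufficient condition for descent. It holds for every step-size and does not need convexity of $f$. For convex $f$ and $\gamma=1/L$, our results specialize as follows.

- Descent is guaranteed exactly for $\alpha_k\le\sqrt2$, where [1] requires $\alpha_k\le1$.
- Fejér monotonicity of the extrapolated points is guaranteed exactly for $\alpha_k\le3/2$.
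- If $\sup\alpha_k<\sqrt2$, the iterates converge and the error is $o(1/k)$ without any KL assumption. The KL rates do not deteriorate when $\alpha_k\to1$.
- For the coefficients (2), and for larger ones tending to $\sqrt2$, we obtain the exact worst-case error at every even iteration.

Section 2 collects known inequalities. Section 3 contains the monotonicity and complexity results. Section 4 treats strongly convex and non-convex problems.

## 2 Preliminaries: Assumptions and One-Step Inequalities

**Assumption 1.**

1. $\nabla f$ is $L$-Lipschitz with $L>0$, and $f+\frac\ell2\|\cdot\|^2$ is convex for a given $\ell\in[0,L]$.
2. $g$ is convex, proper and lower semi-continuous.
3. $X^\star:=\operatorname{argmin}F$ is non-empty. We write $F^\star:=\min F$.

The convex case is $\ell=0$, while $\ell=L$ covers every $L$-smooth function.

All proofs use the following conventions. Replacing $(f,g)$ by $(\gamma f,\gamma g)$, we take $\gamma=1$, so that $L$ and $\ell$ stand for $\gamma L$ and $\gamma\ell$. Moving a linear function from $f$ to $g$ changes neither $F$ nor $\mathsf T$, so we may make $\nabla f$ vanish at one chosen point. For a fixed even $k$, we abbreviate
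$$y=y_k,\quad p=y_{k+1},\quad x=x_{k+1},\quad z=y_{k+2},\quad u=y-p,\quad w=z-x,$$
and $\alpha=\alpha_k$, $\beta=1+\alpha$, $s=2+\alpha$. Thus $x=p-\alpha u=y-\beta u$.

For any point $a$, the optimality condition $a-\mathsf T(a)-\nabla f(a)\in\partial g(\mathsf T(a))$ gives
$$\zeta(a):=a-\mathsf T(a)-\nabla f(a)+\nabla f(\mathsf T(a))\in\partial F(\mathsf T(a)),\qquad\|\zeta(a)\|\le(1+L)\|a-\mathsf T(a)\|.\tag{3}$$

The first two lemmas below are [12, Th. 2.1.5] and [1, Lemma 2.2]. The third gathers refinements of the kind used in [11], and we prove it in the appendix.

**Lemma 2.1 (Smooth convex functions).** *If $\phi$ is convex and $M$-smooth, then for every pair $(a,b)$,*
$$\phi(a)\ge\phi(b)+\langle\nabla\phi(b),a-b\rangle+\tfrac1{2M}\|\nabla\phi(a)-\nabla\phi(b)\|^2 .$$
*In particular, $\nabla\phi$ is cocoercive: $\langle\nabla\phi(a)-\nabla\phi(b),a-b\rangle\ge\frac1M\|\nabla\phi(a)-\nabla\phi(b)\|^2$.*

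**Lemma 2.2 (Classical inequality).** *Let $\gamma=1$ and let $f$ be convex. For all $a,q$,*
$$F(\mathsf T(a))+\tfrac{1-L}2\|\mathsf T(a)-a\|^2+\tfrac12\|\mathsf T(a)-q\|^2\le F(q)+\tfrac12\|a-q\|^2 .$$

**Lemma 2.3 (Refined inequalities).** *Let $\gamma=1$, $L\le1$, and let $f$ be convex. For all $a,q$, we have $\|\zeta(a)\|\le\|a-\mathsf T(a)\|$ and*
$$F(\mathsf T(a))+\tfrac12\|\zeta(a)\|^2+\tfrac12\|\mathsf T(a)-q\|^2\le F(q)+\tfrac12\|a-q\|^2,\tag{4}$$
$$F(\mathsf T(a))\le F(q)+\langle\zeta(a),a-q\rangle-\|\zeta(a)\|^2\le F(q)+\tfrac14\|a-q\|^2.\tag{5}$$

## 3 Sharp Analysis of Alternated Inertia

We first study the monotonicity of the iterates and of the functional values, and then turn to rates. As in performance estimation [13, 14], the proofs add up one-step inequalities with suitable weights.

### 3.1 Monotonicity of the Extrapolated Iterates

In the two-step schedule of [9], distances are measured after the long step. For (1), this suggests following $(x_{2j+1})$ instead of $(y_{2j})$.

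**Theorem 3.1 (Fejér range).** *Let $f$ be convex and $\gamma L\le11/9$. For every even $k\ge2$ and every $x^\star\in X^\star$,*
$$\|x_{k+1}-x^\star\|^2\le\|x_{k-1}-x^\star\|^2-(2+\alpha_k)\Big(2-\frac{\gamma L}2-\alpha_k\Big)\|y_{k+1}-y_k\|^2 .$$
*If $\sup\alpha_k<2-\gamma L/2$, the iterates converge to a point of $X^\star$. If $\alpha_k>2-\gamma L/2$ for some even $k\ge 2$, then $\|x_{k+1}-x^\star\|>\|x_{k-1}-x^\star\|$ for some convex problem on $\mathbb R^2$, some $y_0$ and some $x^\star\in X^\star$.*

*Proof.* Take $x^\star=0$ and $\nabla f(0)=0$, so that $0$ minimizes both $f$ and $g$. Set
$$v=x_{k-1}-y,\qquad d=\nabla f(y),\qquad \Delta=\nabla f(x_{k-1})-d,\qquad\Theta=\langle u-d,u\rangle+\|d\|^2/L .$$
Then $u-d\in\partial g(p)$ and $v-d-\Delta\in\partial g(y)$.

From $\langle u-d,p\rangle\ge0$ and $\langle d,y\rangle\ge\|d\|^2/L$ we get $\langle u,y\rangle\ge\Theta$. Next,
$$\langle v-d-\Delta,y\rangle\ge g(y)-g(0)\ge g(y)-g(p)\ge\langle u-d,u\rangle .$$
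Summing Lemma 2.1 over the pairs $(0,x_{k-1})$, $(x_{k-1},y)$, $(y,0)$ gives
$$\langle d+\Delta,y\rangle\ge\big(\|d\|^2+\langle d,\Delta\rangle+\|\Delta\|^2\big)/L-\langle\Delta,v\rangle .$$
Insert these three bounds in
$$D:=\tfrac12\|x_{k-1}\|^2-\tfrac12\|x_{k+1}\|^2=\langle v+\beta u,y\rangle+\tfrac12\|v\|^2-\tfrac{\beta^2}2\|u\|^2 .$$
Then subtract $\langle v-u-\Delta,u\rangle$ and $\frac12(\langle\Delta,v\rangle-\|\Delta\|^2/L)$. These two terms are non-negative, by monotonicity of $\partial g$ and cocoercivity of $\nabla f$. We obtain
$$\begin{aligned}D&\ge s\Theta+\frac{\langle d,\Delta\rangle}L+\frac32\Big(\frac{\|\Delta\|^2}L-\langle\Delta,v\rangle\Big)-\langle v-u-\Delta,u\rangle+\frac12\|v\|^2-\frac{\beta^2}2\|u\|^2\\&=\frac s2\Big(2-\frac L2-\alpha\Big)\|u\|^2+\frac sL\Big\|d-\frac L2u+\frac\Delta{2s}\Big\|^2+\frac12\Big\|v-u-\frac32\Delta\Big\|^2+\Big(\frac3{2L}-\frac1{4sL}-\frac98\Big)\|\Delta\|^2 .\end{aligned}$$
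The last coefficient is non-negative because $s\ge2$ and $L\le11/9$. This proves the inequality.

If $\sup\alpha_k<2-L/2$, it follows that $y_k-\mathsf T(y_k)\to0$ and $x_{k+1}-y_k\to0$ along even $k$. The cluster points of $(x_{k+1})$ are therefore fixed points of the continuous map $\mathsf T$, that is, minimizers. Fejér monotonicity then gives convergence.

For the converse, take $\eta>0$, $u=(1,0)$ and $d=(L/2,\eta)$. Define
$$g(q)=\langle u-d,q\rangle_+,\qquad\nabla f(q)=\min\{1,L\langle d,q\rangle_+/\|d\|^2\}\,d .$$
Then $f$ is convex and $L$-smooth, and $0\in X^\star$. Since $d$ and $u-d$ are linearly independent, there is a point $y$ with $\langle d,y\rangle=\|d\|^2/L$ and $\langle u-d,y-u\rangle=0$. It satisfies $\langle u,y\rangle=1-L/4+\eta^2/L$.

On the ray $y+\mathbb R_+u$ we have $\mathsf T(q)=q-u$. A suitable $y_0$ on this ray thus gives $y_k=y$ and $x_{k-1}=y+u$. Then $2D=s(2-L/2-\alpha+2\eta^2/L)$, which is negative for small $\eta$. ∎

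### 3.2 Exact Range of Functional Monotonicity

The proof in [1] adds two separate one-step estimates, which in general cannot be tight together. The next lemma couples the two steps.

**Lemma 3.2 (Three-point inequality).** *Let $\phi$ be convex and $M$-smooth with $\nabla\phi(x)=0$. Let $y=x+(1+\alpha)u$, $z=x+w$ and $\lambda\in[0,1[$. Then*
$$\phi(y)-\phi(z)-\langle\nabla\phi(y),u\rangle\ge-\frac M2N,\qquad\text{where }N:=\|u\|^2+\frac{\|w-\lambda\alpha u\|^2}{1-\lambda^2}.$$

*Proof.* Let $d=\nabla\phi(y)$ and $e=\nabla\phi(z)$. Apply Lemma 2.1 to $(y,z)$ with weight $\lambda$, and to $(y,x)$ and $(x,z)$ with weight $1-\lambda$. The sum reads
$$\phi(y)-\phi(z)\ge\langle e,\lambda(1+\alpha)u-w\rangle+\frac{\|d-\lambda e\|^2+(1-\lambda^2)\|e\|^2}{2M}.$$
After subtracting $\langle d,u\rangle$, the right-hand side becomes
$$\Big[\frac{\|d-\lambda e\|^2}{2M}-\langle d-\lambda e,u\rangle\Big]+\Big[\frac{(1-\lambda^2)\|e\|^2}{2M}-\langle e,w-\lambda\alpha u\rangle\Big].$$
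Young's inequality in each bracket gives the result. ∎

We can now state the main result. It involves the increasing function
$$\psi(\alpha):=\max\Big\{\frac\alpha{1+\alpha},\ \frac{(1+\gamma\ell)^2}{2+\gamma\ell}\,\alpha^2\Big\}.$$
The first term gives the maximum when $(1+\gamma\ell)\alpha\le1$, and the second when $(1+\gamma\ell)\alpha\ge1$.

**Theorem 3.3 (Exact descent condition).** *Fix $\gamma>0$, non-negative inertial coefficients, and an even $k\ge0$.*

*(i) If $\gamma L+\psi(\alpha_k)\le2$, then under Assumption 1,*
$$F(y_{k+2})\le F(y_k)-\frac{2-\gamma L-\psi(\alpha_k)}{6\gamma}\Big[\|y_{k+1}-y_k\|^2+\|y_{k+2}-x_{k+1}\|^2\Big].\tag{6}$$

*(ii) If $\gamma L+\psi(\alpha_k)>2$, then $F(y_{k+2})>F(y_k)$ for some problem on $\mathbb R$ satisfying Assumption 1 and some $y_0$.*

*Proof.* (i) We may assume $F(y)<\infty$ and $\nabla f(x)=0$. Then $u-\nabla f(y)\in\partial g(p)$ and $-w\in\partial g(z)$. Since $p-z=\alpha u-w$,
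$$g(y)-g(z)\ge\langle u-\nabla f(y),u\rangle-\langle w,\alpha u-w\rangle .$$
The function $\phi=f+\frac\ell2\|\cdot-x\|^2$ is convex and $(L+\ell)$-smooth, and
$$f(y)-f(z)-\langle\nabla f(y),u\rangle=\phi(y)-\phi(z)-\langle\nabla\phi(y),u\rangle+\tfrac\ell2\big((1-\alpha^2)\|u\|^2+\|w\|^2\big).$$
Lemma 3.2 therefore gives, for every $\lambda\in[0,1[$,
$$2\big(F(y)-F(z)\big)\ge Q-LN,\tag{7}$$
where
$$Q:=(2-\ell\alpha^2)\|u\|^2-2\alpha\langle u,w\rangle+(2+\ell)\|w\|^2-\ell\,\frac{\|w-\lambda\alpha u\|^2}{1-\lambda^2}.$$
We choose $\lambda$ so that $Q\ge(2-\psi(\alpha))N$.

*Case $(1+\ell)\alpha\le1$.* Take $\lambda=\alpha/\beta=\psi(\alpha)$. Expanding both sides shows that
$$Q=(2-\psi(\alpha))N+\frac{\alpha\big(1-(1+\ell)\alpha\big)}{1+2\alpha}\,\|w-\beta u\|^2 .$$

*Case $(1+\ell)\alpha\ge1$.* Take $\lambda=1/(2+\ell)$, which is at most $\psi(\alpha)$. Completing the square in $w$ gives
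$$Q=(2-\psi(\alpha))\|u\|^2+(2-\lambda)\frac{\|w-\lambda\alpha u\|^2}{1-\lambda^2}.$$

In both cases $2(F(y)-F(z))\ge(2-L-\psi(\alpha))N$. Moreover $\lambda\le1/2$, and $\alpha\le2$ because $\alpha^2/2\le\psi(\alpha)\le2$. Hence $\|w\|^2\le2\|w-\lambda\alpha u\|^2+2\|u\|^2$, so $\|u\|^2+\|w\|^2\le3N$. This proves (6).

(ii) We first construct examples with $y=1$.

*Case $L>2-\alpha/\beta$.* Take $g=0$ and $f(q)=Lq^2/2$. Then
$$z=(1-L)(1-\beta L)=1+L(\beta L-s)>1,\tag{8}$$
so $F(z)>F(y)$. This remains true if $f'$ is extended by constants outside a large symmetric interval.

*Case $L\le2-\alpha/\beta$.* Here $\psi(\alpha)>\alpha/\beta$, so $(1+\ell)\alpha>1$. Put $b=(1+\ell)^2\alpha/(2+\ell)$. Then
$$L-1\le\frac1\beta<\frac{1+\ell}{2+\ell}<b .$$
Let $g(q)=\max\{(1-L)q,-bq\}$. Let $f(0)=0$, with $f'(q)=Lq$ on $[0,1]$ and $f'(q)=-\ell q$ on $[-\alpha,0]$, extended by constants outside $[-\alpha,1]$. The slope of $F$ is $1$ near $+\infty$ and $-\alpha/(2+\ell)$ near $-\infty$, so Assumption 1 holds.

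Since $1-f'(1)=1-L\in\partial g(0)$, we get $p=0$ and $x=-\alpha$. Then
$$z=-(1+\ell)\alpha+b=-\frac{(1+\ell)\alpha}{2+\ell},\qquad F(z)=b|z|-\frac\ell2z^2=\frac{\psi(\alpha)}2>1-\frac L2=F(y).$$

In both examples $f'$ and $\partial g$ are bounded. The map $y_0\mapsto y_k$ is thus continuous and at bounded distance from the identity, so it is onto $\mathbb R$. Hence some $y_0$ gives $y_k=1$, whatever the earlier coefficients are. ∎

For convex $f$, the choice $\lambda=0$ in (7) recovers the descent inequality of [1]. The exact condition reads
$$\alpha_k\le\sqrt{4-2\gamma L}\quad\text{if }\gamma L\le\tfrac32,\qquad\qquad\alpha_k\le\frac{2-\gamma L}{\gamma L-1}\quad\text{if }\tfrac32\le\gamma L\le2 .$$
It is strictly weaker than the condition $\alpha_k\le2-\gamma L$ of [1] for every $\gamma L\in\,]0,2[$. In particular, all coefficients in $[0,1]$ are admissible up to $\gamma=3/(2L)$, instead of $1/L$. The two branches meet at $(\gamma L,\alpha)=(3/2,1)$, which is the limit of Grimmer's pattern for $g=0$.

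### 3.3 Complexity Analysis

As in [1], we say that $F$ has the KL property with $\theta\in\,]0,1]$ and $C>0$ if
$$\operatorname{dist}(0,\partial F(q))\ge(F(q)-F^\star)^{1-\theta}/C\qquad\text{for all }q\notin X^\star.\tag{9}$$

**Theorem 3.4 (Convergence and rates).** *Suppose that $\delta:=2-\gamma L-\psi(\sup\alpha_k)>0$.*

*(i) If $f$ is convex, then $(y_k)$ converges to a point of $X^\star$ and $F(y_k)-F^\star=o(1/k)$.*

*(ii) If (9) holds, then $F(y_{2j})-F^\star$ tends to $0$ at the rate given in the last row of Table 1, whether or not $f$ is convex.*

| | $\theta\in\,]0,\frac12[$ | $\theta=\frac12$ | $\theta\in\,]\frac12,1[$ | $\theta=1$ |
|---|---|---|---|---|
| [1], for $\gamma=1/L$ and (2) | $O\big((\log j)^{-1/(1-2\theta)}\big)$ | $O(j^{-c})$ | $O(j^{-c})$ | finite |
| Theorem 3.4 | $O\big(j^{-1/(1-2\theta)}\big)$ | linear | superlinear | finite |

**Table 1.** Rates under (9). The exponent $c>0$ depends on the problem. In the setting of the first row, Theorem 3.4 applies with $\delta=1/2$.

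*Proof.* (i) Let $x^\star\in X^\star$ and $E_k=F(y_k)-F^\star$. Apply Lemma 2.2 with $q=x^\star$ to both steps, and use the identity
$$\|x-x^\star\|^2=\beta\|p-x^\star\|^2-\alpha\|y-x^\star\|^2+\alpha\beta\|u\|^2 .$$
Since $L\le2$ and $\beta\le3$, we obtain with (6), for even $k\ge2$,
$$\|z-x^\star\|^2+2E_{k+2}\le\|y-x^\star\|^2+\beta^2\|u\|^2+\|w\|^2\le\|y-x^\star\|^2+\frac{54}\delta(E_k-E_{k+2}).$$
So $\|y_{2j}-x^\star\|^2+54E_{2j}/\delta$ is non-increasing, and $\sum_{j\ge1}E_{2j}<\infty$. As $(E_{2j})$ is non-increasing, $E_{2j}=o(1/j)$.

Consequently, $\|y_{2j}-x^\star\|$ converges for each $x^\star\in X^\star$. The cluster points of $(y_{2j})$ lie in $X^\star$ by lower semi-continuity, so $(y_{2j})$ converges to one of them. For odd indices, (6) gives $y_{2j+1}-y_{2j}\to0$, and Lemma 2.2 gives $E_{2j+1}\le E_{2j}$.

(ii) We follow the standard argument of [15]. Let $r_j=F(y_{2j})-F^\star$ and $b=\delta/(54C^2)$. By (3), (6) and (9),
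$$r_j-r_{j+1}\ge b\,r_{j+1}^{2-2\theta}\qquad\text{whenever }r_{j+1}>0 .$$
Hence $r_j\to0$, in finitely many steps if $\theta=1$. For $\theta=1/2$ we get $r_{j+1}\le r_j/(1+b)$. For $\theta\in\,]1/2,1[$ we get $r_{j+1}\le(r_j/b)^{1/(2-2\theta)}$.

For $\theta<1/2$, put $\nu=1-2\theta$ and let $j\ge1$. If $r_j\le2r_{j+1}$, then
$$r_{j+1}^{-\nu}-r_j^{-\nu}\ge\nu r_j^{-1-\nu}(r_j-r_{j+1})\ge\nu b/4 .$$
Otherwise, this difference is at least $(2^\nu-1)r_1^{-\nu}$. So $r_j^{-\nu}$ grows at least linearly. ∎

**Corollary 3.5 (Exact step-size range).** *For a constant inertia $\alpha\in[0,1]$, algorithm (1) converges to a minimizer for every convex problem and every $y_0$ if and only if $\gamma L<(2+\alpha)/(1+\alpha)$.*

*Proof.* Sufficiency is Theorem 3.4(i). For the other step-sizes and $F(q)=Lq^2/2$, each pair of steps multiplies $y_k$ by the factor in (8), which is at least $1$. ∎

### 3.4 Exact Worst-Case Rate

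For even $k$, let $S_k:=k+\alpha_0+\alpha_2+\dots+\alpha_{k-2}$, with $S_0=0$. The next result measures exactly what inertia gains in the worst case. Its potential function adapts the weights used for the gradient and proximal point methods in [13, 14], and the worst-case function is the classical one [10, 14]. Letting a parameter increase gradually to its limit is an idea from [11].

**Theorem 3.6 (Exact rate).** *Let $f$ be convex, $\gamma\le1/L$, and $\alpha_k^2\le2k/(k+15)$ for all even $k\ge0$. Then, for every even $K\ge2$,*
$$F(y_K)-F^\star\le\frac{\operatorname{dist}(y_0,X^\star)^2}{4\gamma S_K}.$$
*For each such $K$ and any non-negative coefficients, equality holds for some problem on $\mathbb R$ with $y_0\notin X^\star$.*

*Proof.* Let the minimizer closest to $y_0$ be $0$, and let $F^\star=0$ and $S=S_K$. For $t\in[0,S]$, define
$$\omega_t(q)=\frac{2F(q)}{2S-t}-\frac{\|q\|^2}{(2S-t)^2},\qquad U_t(q)=F(q)-(S-t)\,\omega_t(q).$$
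With $\tau=2S-t$, we have
$$U_t(q)=\frac t\tau F(q)+\Big(1-\frac t\tau\Big)\frac{\|q\|^2}{2\tau}.\tag{10}$$
Thus $U_S=F$ and $U_0=\|\cdot\|^2/(4S)$; we use the latter formula also outside the domain of $F$. It suffices to prove that $U_{t+s}(z)\le U_t(y)$ for $t=S_k$ and every even $k\le K-2$.

If $\zeta\in\partial F(q)$, then $F(q)\le\langle\zeta,q\rangle$, so $\omega_{t'}(q)\le\|\zeta\|^2$ for every $t'\in[0,S]$. Put
$$P=F(p),\quad Z=F(z),\quad\omega=\omega_{t+1}(p),\quad\omega'=\omega_{t+s}(z),\quad\xi=\|u\|^2-\omega,\quad\sigma=\tau-s .$$
Then $\omega\le\|\zeta(y)\|^2$ and $\omega'\le\|\zeta(x)\|^2$, and $\xi\ge0$ by Lemma 2.3. Also $\sigma\ge t+s$, because $t+s\le S$. By definition,
$$\tfrac12\|p\|^2=(\tau-1)P-\tfrac{(\tau-1)^2}2\omega,\qquad\tfrac12\|z\|^2=\sigma Z-\tfrac{\sigma^2}2\omega'.\tag{11}$$

*The plain step.* Apply (4) at $a=y$, with $q=y$ and with $q=0$:
$$F(y)\ge P+\omega+\tfrac12\xi,\qquad\tfrac12\|y\|^2\ge\tfrac12\|p\|^2+P+\tfrac12\omega=\tau\Big(P+\omega-\frac\tau2\omega\Big).$$
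Substituting in (10) gives
$$U_t(y)\ge P-(S-t-1)\omega+\frac t{2\tau}\xi.\tag{12}$$
Since $y=p+u$, the inequality for $\|y\|^2$ also reads
$$\langle u,p\rangle\ge P-\xi/2.\tag{13}$$

*The inertial step.* Let $\varepsilon=s/(\tau-1)\in\,]0,1]$. Apply (5) at $a=x$ with $q=(1-\varepsilon)p$. Convexity, (13) and the identity $s^2-\alpha^2=4\beta$ give
$$Z\le(1-\varepsilon)P+\tfrac14\|\varepsilon p-\alpha u\|^2\le P-\beta\omega+\frac{\alpha(\alpha+\varepsilon)}4\xi.\tag{14}$$
Next, (4) at $a=x$ with $q=0$, followed by (13), gives
$$Z+\tfrac12\omega'+\tfrac12\|z\|^2\le\tfrac12\|p-\alpha u\|^2\le\tfrac12\|p\|^2-\alpha P+\tfrac{\alpha^2}2\omega+\tfrac{\alpha\beta}2\xi .$$
Using (11) and dividing by $\sigma+1=\tau-1-\alpha$, we get
$$Z-\frac{\sigma-1}2\omega'\le P-\beta\omega-\frac{\sigma-1}2\omega+\frac{\alpha\beta}{2(\sigma+1)}\xi.\tag{15}$$
Let $\rho=(t+\beta)/(\sigma-1)\in\,]0,1]$, so that $(1-\rho)(\sigma-1)/2=S-t-s$. Adding $\rho$ times (14) and $1-\rho$ times (15) yields
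$$U_{t+s}(z)\le P-(S-t-1)\omega+\frac\kappa4\xi,\qquad\kappa:=\rho\alpha(\alpha+\varepsilon)+(1-\rho)\frac{2\alpha\beta}{\sigma+1}.$$

*Comparison.* In view of (12), it remains to show that $\tau\kappa\le2t$. For $k=0$, both sides vanish.

Let $k\ge2$, so that $t\ge k\ge2$. From $\sigma\ge t+s$ and $\alpha\le\sqrt2$, we have
$$\varepsilon=\frac s{\sigma+\beta}\le\frac{2\beta}{\sigma+1},\qquad\tau\rho=(t+\beta)\frac{\sigma+s}{\sigma-1}\le t+2s,\qquad\frac\tau{\sigma+1}=1+\frac\beta{\sigma+1}\le\frac32 .$$
Hence $\tau\kappa\le(t+4+2\alpha)\alpha^2+3\alpha(1+\alpha)$. This bound increases with $\alpha$, and $\alpha\le A:=\sqrt{2t/(t+15)}$. Therefore
$$\tau\kappa\le(t+15)A^2+A(2A^2-8A+3)\le2t,$$
because $A\in[0.48,1.42]$, where $2A^2-8A+3<0$. This proves the bound.

For equality, take $f=0$, $g=|\cdot|/(2S)$ and $y_0=1$. Then $y_K=1/2$ and $F(y_K)=1/(4S)$. ∎

The theorem covers (2). Indeed, both sequences satisfy $\alpha_k\le1-3/(2k)$ for $k\ge2$. For the first, this follows from $t_{k-1}+\frac12\le t_k\le k$, and the second equals $(k-2)/(k-1+a)$. Finally, $(1-\frac3{2k})^2\le\frac{2k}{k+15}$ amounts to $4k(k-6)^2+27(k-5)\ge0$, which holds for all even $k\ge2$.

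Take $\gamma=1/L$ and $R=\operatorname{dist}(y_0,X^\star)$. The worst-case error is $LR^2/(4K)$ without inertia, and it is asymptotic to $LR^2/(6K)$ with (2). With $\alpha_k=\sqrt{2k/(k+15)}$, it is asymptotic to
$$\frac{LR^2}{(4+2\sqrt2)K}.$$
No predetermined sequence that guarantees descent at this step-size has a better constant, since Theorem 3.3(ii) forces $\alpha_k\le\sqrt2$. These statements concern (1) only; FISTA has the better worst-case order $1/K^2$ [2].

## 4 Extensions

### 4.1 Undetected Strong Convexity

For $\gamma=1/L$, the strongly convex result of [1] leaves out the coefficients (2). They in fact give a linear rate.

**Proposition 4.1 (Linear rate).** *Let $f$ be convex, $F$ be $\mu$-strongly convex, $\gamma\le1/L$ and $\alpha_k\le\sqrt2$. Then*
$$F(y_{k+2})-F^\star\le\frac{F(y_k)-F^\star}{1+(2-\alpha_k^2)\gamma\mu}.$$

*Proof.* Let $\zeta=\zeta(x)$. By (4) with $a=q=y$, and (5) with $a=x$, $q=p$,
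$$F(z)\le F(y)-\tfrac12\|u\|^2-\alpha\langle\zeta,u\rangle-\|\zeta\|^2\le F(y)-(1-\alpha^2/2)\|\zeta\|^2 .$$
Strong convexity gives $\|\zeta\|^2\ge2\mu(F(z)-F^\star)$. ∎

### 4.2 Case of Non-Convex $f$

For an arbitrary $L$-smooth $f$, Theorem 3.3 applies with $\ell=L$. At $\gamma=1/L$, descent is guaranteed exactly for $\alpha_k\le\sqrt3/2$. It is guaranteed for all $\alpha_k\in[0,1]$ exactly when $\gamma L\le(\sqrt7-1)/2\approx0.82$. For inertia at every step with $\gamma=1/L$, the analysis of [16] requires $\sup\alpha_k<1/\sqrt2$ and decreases an auxiliary function rather than $F$.

**Proposition 4.2 (Stationarity).** *If $\gamma L+\psi(\sup\alpha_k)<2$, then $\sum_{k\ge1}\operatorname{dist}(0,\partial F(y_k))^2<\infty$, and every cluster point of $(y_k)$ is a critical point of $F$.*

*Proof.* Sum (6) over even $k\ge2$ and use (3). This also shows that $y_{2j}-\mathsf T(y_{2j})\to0$. Cluster points are therefore fixed points of $\mathsf T$, which are critical by (3). ∎

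## 5 Conclusion

We have determined all the pairs of step-size and inertia for which alternated inertia guarantees descent, for convex and non-convex smooth terms. On convex problems with $\gamma=1/L$, Nesterov's coefficients lie strictly inside this region. They give decreasing values at even iterations, Fejér monotone extrapolated points, convergent iterates, and an exactly known worst-case error.

We have not determined the convergence threshold for constant inertia above $1$. At $\gamma=1/L$, Theorem 3.1 gives convergence for $\alpha<3/2$, while $f=0$, $g=|\cdot|$, $y_0=1$ gives a cycle for $\alpha=2$. The exact rate for $\gamma>1/L$ is also left open.

## Appendix: Proof of Lemma 2.3

Write $a^+=\mathsf T(a)$, $v=a-a^+$, $\zeta=\zeta(a)$ and $\Delta=\nabla f(a)-\nabla f(a^+)=v-\zeta$. As $f$ is $1$-smooth, cocoercivity gives $\langle\Delta,v\rangle\ge\|\Delta\|^2$, that is, $\langle\zeta,v\rangle\ge\|\zeta\|^2$. Hence $\|\zeta\|\le\|v\|$. By (3),
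$$F(a^+)\le F(q)+\langle\zeta,a-q\rangle-\langle\zeta,v\rangle,$$
and (5) follows with Young's inequality.

For (4), add the three inequalities
$$\begin{aligned}f(q)&\ge f(a)+\langle\nabla f(a),q-a\rangle,\\ f(a)&\ge f(a^+)+\langle\nabla f(a^+),v\rangle+\tfrac12\|\Delta\|^2,\\ g(q)&\ge g(a^+)+\langle v-\nabla f(a),q-a^+\rangle .\end{aligned}$$
This gives $F(q)\ge F(a^+)+\langle v,q-a^+\rangle-\frac12\|v\|^2+\frac12\|\zeta\|^2$, which is (4). ∎
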